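\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\newcommand{\prf}[1][]{\noindent {\bf Proof{#1}:} }
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Testing for sharpness in boundary regression models with application to tests for linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a regression model with one-sided errors and ask how much two-sided noise can go unnoticed when the boundary is unknown. We find the exact order of the smallest detectable noise level for every H\"older smoothness $\beta>0$ and for unknown error densities that behave like $|t|^{\alpha-1}$, $1\le\alpha<2$, at their endpoint. This level is polynomially smaller than the error in estimating the boundary, and it has phase transitions at $\alpha=5/4$ and $\beta=1$. As an application we show that the linearity test of Kampf and Meister mistakes noise for curvature, and that for $\beta>1$ our test protects it from this error.
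\end{abstract}

\section{Introduction}

In \emph{boundary regression} one observes $Y_i=g(x_i)+\epsilon_i$ with negative i.i.d.\ errors, so that $g$ is the upper edge of the data. If the error density behaves like $|t|^{\alpha-1}$ at $0$ with $\alpha<2$, then a function $g$ of smoothness $\beta$ can be estimated at the fast rate $n^{-\beta/(\alpha\beta+1)}$; see \cite{HvK09} and \cite{JMR14}. For $\alpha=1$, optimal tests of a simple hypothesis were found in \cite{ReWa19} in a Poisson version of the model. Kampf and Meister \cite{KM20} constructed a test for linearity of $g$, and with it they rejected the linear growth of record life expectancy observed in \cite{OV02}.

These methods depend on the edge being sharp. But a life expectancy is computed from finitely many deaths and so carries some two-sided noise. We shall see that noise of standard deviation $\sigma$ adds $n\sigma^2/2$ to the statistic of \cite{KM20}. Hence noise far below the estimation error of $g$ makes their test reject an affine function. Can such noise be recognized without knowing $g$?

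We therefore study the model
\begin{equation}
Y_i=g(x_i)+\epsilon_i+\sigma Z_i,\qquad x_i=i/n,\quad i=1,\dots,n, \label{e:model}
\end{equation}
where the $Z_i$ are i.i.d., standardized and independent of the errors, and the problem
\[ H_0:\ \sigma=0\quad\mbox{vs.}\quad H_1:\ \sigma\ge s. \]
The function $g$ and the laws of $\epsilon_i$ and $Z_i$ are unknown. We determine the smallest $s$ for which this problem can be solved, up to constants, for all $\beta>0$ and $1\le\alpha<2$. For instance, if $\alpha=1$, it is $n^{-5/8}$ for Lipschitz functions and $n^{-3/4}(\log n)^{-1/4}$ for $\beta=2$. The estimation rates in these cases are $n^{-1/2}$ and $n^{-2/3}$.

Model \eqref{e:model} is the stochastic frontier model of \cite{ALS77} with a nonparametric frontier. The closest work is \cite{HS02}, where a frontier is estimated under small noise and the bias is reduced from order $\sigma$ to order $\sigma^2$. Endpoints and frontiers under noise of fixed size are estimated in \cite{GT04} and \cite{KSvK15}. These papers do not ask how small a noise level can be detected. In mean regression, the effect of an unknown mean on variance estimation is determined in \cite{WBCL08} and \cite{SGWH20}.

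Our test reads the noise level from the decay of a Fourier transform, an idea used for i.i.d.\ data in \cite{BM05}. It extrapolates from neighboring observations to distance zero, as one does for the nugget of a variogram \cite{Cr93}. The difficulty is that the slope of $g$ is poorly known, which produces a bias much larger than the signal. We cancel this bias by extrapolating with the product of distance and frequency held fixed. In the lower bound a rough regression function imitates the noise, as in \cite{WBCL08} and \cite{SGWH20}, while a second, smooth random function hides the position of the edge.

Section \ref{s:method} describes the test, and Section \ref{s:asym} states the matching upper and lower bounds. Section \ref{s:appl} treats the linearity test, and Section \ref{s:disc} lists open questions. All proofs are given in the appendix.

\section{Methodology}\label{s:method}

Fix $1\le\alpha<2$, $\beta>0$, $L>0$ and $B\ge5$, and put $\ell=\lceil\beta\rceil-1$. We assume the following.
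\begin{itemize}
\item[(A1)] $g$ is $\ell$ times differentiable and $|g^{(\ell)}(x)-g^{(\ell)}(x')|\le L|x-x'|^{\beta-\ell}$ on $[0,1]$.
\item[(A2)] $\epsilon_i$ has a density $f$ on $(-\infty,0]$, and there is $\gamma\in[1/B,B]$ with $|f(-t)-\gamma t^{\alpha-1}|\le Bt^\alpha$ for all $t>0$.
\item[(A3)] $\Ex Z_i=0$, $\Ex Z_i^2=1$ and $\Ex e^{|Z_i|}\le B$.
\end{itemize}
For $\alpha=1$, (A2) is the density form of the assumption made on the endpoint in \cite{KM20}. Gaussian noise satisfies (A3). The bandwidth and the rate for estimating $g$ are
\[ h_n=n^{-1/(\alpha\beta+1)}\qquad\mbox{and}\qquad D_n=h_n^\beta . \]

We first construct a statistic for noise levels $\sigma\in[s,2s]$, where $s\le(\log n)^{-7}$. Let $m$ be the smallest integer with $(2m/n)^\beta\ge\max\{D_n,s\log^2n\}$, and put
\[ h=2m/n,\qquad D=h^\beta,\qquad \mu=s/D. \]
Cut the sample into $n_h=\lfloor 1/h\rfloor$ blocks of $2m$ consecutive observations, and rescale each block to $[0,1]$. As in \cite{KM20}, the even observations are used for a pilot estimator and the odd ones for the test. On block $J$ the pilot $\hat g_J$ is a polynomial of degree at most $\ell$ that has the smallest integral among those lying above all even observations. This is a blockwise version of the estimators of \cite{HvK09} and \cite{JMR14}.

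The odd observations of a block lie at $t_i=(i-\frac12)/m$, $i=1,\dots,m$. Subtracting $\hat g_J$ and dividing by $D$ gives residuals
\[ R_{J,i}=e_J(t_i)+(\epsilon_{J,i}+\sigma Z_{J,i})/D,\qquad e_J=(g-\hat g_J)/D. \]
Let $z=\lambda+\mathrm{i}\omega$ with a small constant $\lambda>0$. By (A2) we have $\Ex e^{z\epsilon_i/D}\approx\gamma\Gamma(\alpha)(D/z)^\alpha$. So, given the pilot, $|z|^{2\alpha}|\Ex e^{zR_{J,i}}|^2$ is almost free of $\omega$ under $H_0$, whatever $e_J$ and $\gamma$ are. Noise lowers it by the relative amount $(\sigma\omega/D)^2$. We estimate the squared expectation from pairs at lag $k$,
\[ V(k,\omega)=|z|^{2\alpha}\sum_J\sum_i w(t_i)\,\mathrm{Re}\,\exp\big(zR_{J,i}+\bar zR_{J,i+k}\big), \]
where $w\ge0$ is a fixed smooth function, not identically zero, with support in $[\frac14,\frac12]$.

The two members of a pair differ in phase by about $\omega(k/m)e_J'(t_i)$. This unknown quantity does not change if $(k,\omega)$ is replaced by $(lk,\omega/l)$. We therefore take a finite difference in $l$, with
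\[ M=2\lceil\beta\rceil,\qquad c_l=(-1)^{l-1}\binom{M}{l-1},\quad l=1,\dots,M+1. \]
For a small constant $\eta>0$ put $K=\lfloor\eta m\mu^{1/\beta}\rfloor$ and $\Omega_k=\eta/\max\{k/m,\mu\}$, and define
\[ N_s=\sum_{k=1}^K\int_1^{\Omega_k}\omega^{2-4\alpha}\sum_{l=1}^{M+1}c_lV(lk,\omega/l)\,d\omega,\qquad S_s=\sum_{k=1}^K\int_1^{\Omega_k}\omega^{4-4\alpha}\,d\omega. \]
We say that \emph{level $s$ fires} if $N_s\le-\tau nD^{2\alpha}\mu^2S_s$, where $\tau>0$ is a third constant. The test $\varphi_s$ rejects $H_0$ if one of the levels $s,2s,4s,\dots$ not exceeding $(\log n)^{-7}$ fires.

\section{Asymptotic behavior of the test}\label{s:asym}

Put
\[ \kappa=\begin{cases}4+1/\beta&\mbox{if }\alpha\ge5/4,\\ 4\alpha-1+1/\beta&\mbox{if }\alpha<5/4,\ \beta\le1,\\ 4+(4\alpha-4)/\beta&\mbox{if }\alpha<5/4,\ \beta>1.\end{cases} \]
Let $\iota=1$ if $\alpha=5/4$, or if $\alpha=1$ and $\beta>1$, and let $\iota=0$ otherwise. The critical noise level is
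\[ \sigma_n^*=\max\{n^{-\beta},D_n\mu_n\},\qquad \mu_n=\big(h_n/(\log n)^\iota\big)^{1/\kappa}. \]
The risk of a test $\varphi$ is
\[ \mathcal R_n(\varphi,s)=\sup_{\sigma=0}\Ex\varphi+\sup_{s\le\sigma\le(\log n)^{-7}}\Ex[1-\varphi], \]
where both suprema also run over all models satisfying (A1)--(A3). We need some upper limit on $\sigma$, because adding two-valued noise of fixed size leaves a sharp edge.

\begin{theorem}\label{t:upper}
There are constants $\lambda,\eta,\tau,C>0$, depending only on $\alpha,\beta,L,B$, such that
\[ \mathcal R_n(\varphi_s,s)\le C(\sigma_n^*/s)^3+o(1) \]
uniformly in $C\sigma_n^*\le s\le(\log n)^{-7}$. In particular the risk tends to $0$ if $s/\sigma_n^*\to\infty$.
\end{theorem}

\begin{theorem}\label{t:lower}
If $s/\sigma_n^*\to0$, then $\inf_\varphi\mathcal R_n(\varphi,s)\to1$, where the infimum is over all tests. This remains true if the laws of $\epsilon_i$ and $Z_i$ are known to be those of a negative Gamma$(\alpha)$ variable and of $\sqrt2\cos(2\pi U)$, with $U$ uniform on $[0,1]$.
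\end{theorem}

In the setting $\alpha=1$ of \cite{KM20} the two theorems give the threshold
\[ \sigma_n^*=\begin{cases} n^{-\beta}&\mbox{if }\beta\le(\sqrt{13}-1)/6,\\[2pt] n^{-\frac{\beta(3\beta+2)}{(\beta+1)(3\beta+1)}}&\mbox{if }(\sqrt{13}-1)/6\le\beta\le1,\\[2pt] n^{-\frac{4\beta+1}{4\beta+4}}(\log n)^{-1/4}&\mbox{if }\beta>1.\end{cases} \]

\begin{remark}
The values of $\kappa$ and $\iota$ all come from one integral. Put
\begin{equation}
q(r)=\int_1^{1/\max\{r,\mu\}}\omega^{4-4\alpha}\,d\omega,\qquad Q(\mu)=\int_0^{\mu^{1/\beta}}q(r)\,dr. \label{e:Q}
\end{equation}
Direct integration gives $\mu^4Q(\mu)\asymp\mu^\kappa\log^\iota(1/\mu)$ as $\mu\to0$. Both proofs show that this is the information in one block. Here $r$ is the distance within a pair and $\omega$ is the frequency. For $\alpha>5/4$ low frequencies dominate. For $\alpha<5/4$ high frequencies dominate, so the information lies in near ties of neighboring observations. For $\alpha=1$ and $\beta>1$ each dyadic range of distances between $\mu$ and $\mu^{1/\beta}$ contributes the same amount, which explains the logarithmic gain.
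\end{remark}

\section{Application to testing linearity}\label{s:appl}

Let $\alpha=1$ and let $\gamma$ be known. We recall the statistic of \cite{KM20}, and as there we assume that the design continues to distance $h$ beyond $[0,1]$. Let $\hat g(x)$ be the smallest value at $x$ of a line lying above all even observations within distance $h$ of $x$. For odd $i\le n$ put $I_i=\mathbf 1_{\{Y_i\ge\hat g(x_i)\}}$ and $\tilde Y_i=\hat g(x_i)+I_i/\gamma$. Then
\[ T=\sum_{i\ \mathrm{odd}}\Big(\hat g(x_i)^2+\frac2\gamma Y_iI_i\Big)-\|\Pi\tilde Y\|^2, \]
where $\Pi$ is the orthogonal projection onto the affine functions of the odd design points. Let $T_0$ be the same statistic computed from the noise-free data $g(x_i)+\epsilon_i$.

\begin{prop}\label{p:T}
Let $g$ be affine and assume (A2) and (A3). If $nh^2\to\infty$, $h\log^4n\to0$ and $\sigma nh\log^3n\to0$, then
\[ T=T_0+\tfrac12n\sigma^2+o_P\big(n\sigma^2+n^{-1}h^{-3/2}\big). \]
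\end{prop}

Suppose in addition that $\mathbb P(\epsilon_i\le-t)=O(t^{-a})$ for some $a>0$. By \cite[Subsection A.4]{KM20}, $nh^{3/2}T_0$ then has a non-degenerate centered normal limit. Let $\varphi^{\rm lin}$ reject when $nh^{3/2}T$ exceeds the $(1-p)$-quantile of this limit. In the range of Proposition \ref{p:T}, the size of $\varphi^{\rm lin}$ tends to $1$ as soon as $\sigma\gg n^{-1}h^{-3/4}$.

For $h=h_n$ and $\beta>1$ this dangerous level is $\sigma_n^*(\log n)^{1/4}$. So noise becomes detectable just before it becomes harmful.

\begin{cor}\label{c:screen}
Under these assumptions let $\beta>1$, $h=h_n$ and $s=\sigma_n^*(\log n)^{1/8}$. Consider the test $\varphi^{\rm lin}(1-\varphi_s)$, which rejects linearity only if no noise is found. If $g$ is affine, then
\[ \limsup_{n\to\infty}\ \sup_{0\le\sigma\le(\log n)^{-7}}\Ex\big[\varphi^{\rm lin}(1-\varphi_s)\big]\le p. \]
If $\sigma=0$, its power differs from that of $\varphi^{\rm lin}$ by $o(1)$, uniformly over all $g$ satisfying (A1).
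\end{cor}

For the post-war life expectancies, \cite{KM20} report $T=1.67$, and the sum in $T$ has about 25 terms. Taken literally, Proposition \ref{p:T} says that an affine boundary with noise of about a quarter of a year would produce this value. This is only a rough calibration, since the sample is small and $\gamma$ was estimated. It does not show that such noise is present.

\section{Discussion and outlook}\label{s:disc}

We have found the detection threshold for two-sided noise in boundary regression, including its logarithmic factors. Not knowing the laws of the errors and of the noise does not change its order.

Our test uses $\alpha$, $\beta$, $L$ and $B$, and we have not made its constants explicit. A calibration for small samples remains to be found. Theorem \ref{t:upper} covers Gaussian noise, but the lower bound uses a bounded noise law. If the noise is known to be Gaussian, the threshold may be smaller.

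Unbounded error densities, that is $\alpha<1$, and spatial designs are not treated here. In the second case pairs at small distance are rarer, and we expect a different phase diagram.

\begin{appendix}
\section{Proofs}

Throughout, $n$ is large. The constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha,\beta,L,B$ and on fixed auxiliary functions. The $C^b$-norm of a function is the sum of the supremum norms of its derivatives up to order $\lceil b\rceil-1$ and of the H\"older constant of the last one.

\subsection{Preliminaries}

We first check that
\begin{equation} D_n=o\big((\sigma_n^*/D_n)^2\big). \label{e:Dn}\end{equation}
If $2\alpha\beta<1$, this follows from $n^{-\beta}/D_n=h_n^{\alpha\beta^2}$. Otherwise it suffices to show $\beta\kappa>2$. This is clear for $\beta\ge1$. For $1/(2\alpha)\le\beta<1$ we have $\beta\kappa\ge1+\min\{4\alpha-1,4\}/(2\alpha)>2$.

Consequently, uniformly in $\sigma_n^*\le s\le(\log n)^{-7}$,
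\begin{equation} mD^\alpha\ge\tfrac12,\qquad \mu\le(\log n)^{-2},\qquad D=O\big((\log n)^{-5}\big),\qquad 1/m\le2D=o(\mu^2). \label{e:basic}\end{equation}

\begin{lemma}\label{l:pilot}
There is $c_0>0$ with the following property. For $\sigma\le2s$ there are an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-Ch$ and variables $\Lambda_J\ge1$, all determined by the even errors and noise variables, such that on $\mathcal E$
\[ \|e_J\|_{C^\beta[0,1]}\le\Lambda_J\ \mbox{ for all }J\qquad\mbox{and}\qquad\frac1{n_h}\sum_Je^{c_0\Lambda_J}\le C. \]
\end{lemma}

\prf We argue as in \cite[Theorem 3.1]{JMR14}. With probability at least $1-B/n$, all even noise variables satisfy $|Z_i|\le2\log n$, and hence $\sigma|Z_i|\le D$.

Divide a block into a fixed number $d$ of equal intervals. In each of them take the smallest $|\epsilon_i|$ with even $i$, and let $M_J$ be the largest of these $d$ numbers. Let $P$ be the Taylor polynomial of $g$ of degree $\ell$ on the block, so that $\|g-P\|_{C^\beta}\le CD$. Put $u=\hat g_J-P$ and $A=CD+M_J$.

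Since $P+CD$ lies above the even observations, we have $\int u\le A$. Each interval contains a point with $u\ge-A$, so $u\ge-A-\|u'\|_\infty/d$ everywhere. All norms on polynomials of degree at most $\ell$ are equivalent. Therefore
\[ \|u\|_{C^\beta}\le C\int|u|\le C\big(3A+2\|u\|_{C^\beta}/d\big). \]
For large $d$ this gives $\|u\|_{C^\beta}\le CA$. The same bound shows that the minimum defining $\hat g_J$ is attained.

So we can take $\Lambda_J=C(1+M_J/D)$. These variables are independent. By (A2) and \eqref{e:basic},
\[ \mathbb P(M_J>tD)\le d\big(1-c(tD)^\alpha\big)^{\lfloor m/d\rfloor}\le Ce^{-ct},\qquad1\le t\le\log^2n. \]
Hence $\max_JM_J\le D\log^2n$ with probability $1-O(1/n)$. For small $c_0$, the variables $e^{c_0\Lambda_J}\mathbf 1_{\{M_J\le D\log^2n\}}$ have bounded second moments. Chebyshev's inequality completes the proof. \qed\medskip

Below there appear finitely many factors $\Lambda_J^Ce^{C\lambda\Lambda_J}$, with $C$ independent of $\lambda$. We fix $\lambda\le1$ so small that all of them are $O(e^{c_0\Lambda_J})$.

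\subsection{The extrapolation}

The first lemma says that integration over $t$ doubles the smoothness in the lag. Its proof uses the twicing device; see e.g.\ \cite{NHR04}.

\begin{lemma}\label{l:double}
Let $0<b\le\beta$, and let $v$ be a vector-valued function on $\mathbb R$ with $\|v\|_{C^b}\le\Lambda$, where $\Lambda\ge1$. Let $\nu$ be a fixed matrix of finite measures on $[0,1]$, and let $\Phi$ be smooth. Put
\[ A_uv(t)=\int\nu(dy)\,v(t+yu),\qquad G(u)=\int w(t)\,\Phi(A_uv(t))\,dt. \]
Then $|\sum_lc_lG(lr)|\le C\Lambda^C\|\Phi\|\,r^{2b}$ for $0<r\le1$. Here $\|\Phi\|$ bounds the derivatives of $\Phi$ of order at most $M+1$ on a centered ball of radius $C\Lambda$.
\end{lemma}

\prf We suppress factors $C\Lambda^C\|\Phi\|$. Let $\mathcal T$ be convolution at bandwidth $r$ with a smooth, even, compactly supported kernel of integral $1$ whose moments of orders $1,\dots,M$ vanish. Then $\|(I-\mathcal T)\phi\|_\infty\le Cr^b\|\phi\|_{C^b}$ for every $\phi$. The function $\bar v=v-(I-\mathcal T)^2v$ satisfies
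\[ \|v-\bar v\|_\infty\lesssim r^b,\qquad\|\bar v\|_{C^b}\lesssim1,\qquad\|\bar v^{(j)}\|_\infty\lesssim r^{-(j-b)_+}. \]
Define $\bar G$ like $G$, with $\bar v$ in place of $v$, and put $\phi=w\nabla\Phi(A_u\bar v)$. Taylor's formula and the symmetry of $\mathcal T$ give
\[ G(u)-\bar G(u)=\int(I-\mathcal T)\phi\cdot A_u(I-\mathcal T)v\,dt+O(r^{2b})=O(r^{2b}), \]
because $\|\phi\|_{C^b}\lesssim1$ and $\phi$ has compact support.

Since $\sum_lc_l\bar G(lr)$ is a difference of order $M$, it remains to show $|\bar G^{(M)}|\lesssim r^{2b-M}$. Put $j=M/2\ge b$. The derivative $\bar G^{(M)}$ is a sum of integrals. Each integrand is the product of $w$, a derivative of $\Phi$, and averages of shifts of $\bar v^{(a_1)},\dots,\bar v^{(a_p)}$, where $a_1+\dots+a_p=2j$.

Suppose that some $a_i\ge j$. Integrate by parts in $t$ until this factor has order $j$. It is then $O(r^{b-j})$. The remaining factors have total order at most $j$, so their product is also $O(r^{b-j})$.

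Suppose that all $a_i<j$. Then $\sum_i(a_i-b)_+\le2j-2b$, whether none, one or several of the $a_i$ exceed $b$. In both cases the integral is $O(r^{2b-M})$. \qed\medskip

Define
\[ F_J(r,\omega)=\frac1m\sum_iw(t_i)\,e^{\lambda e_J(t_i)+\lambda e_J(t_i+r)}\cos\big(\omega(e_J(t_i+r)-e_J(t_i))\big). \]

\begin{lemma}\label{l:extra}
Let $r=k/m$ with $1\le k\le K$, and let $1\le\omega\le\Omega_k$. On $\mathcal E$ we have
\[ \Big|\sum_lc_lF_J(lr,\omega/l)\Big|\le Ce^{c_0\Lambda_J}\,\omega^2\,(r^{2\beta}+1/m). \]
\end{lemma}

\prf We drop the index $J$ and suppress factors $Ce^{c_0\Lambda}$. Note that $(M+1)r\le1/4$.

Let $\beta\le1$. For $u=e(t_i)$ and $u'=e(t_i+lr)$ we have
\[ e^{\lambda(u+u')}\cos\big(\tfrac\omega l(u'-u)\big)=\tfrac12e^{2\lambda u}+\tfrac12e^{2\lambda u'}+O(\omega^2r^{2\beta}). \]
The first term cancels since $\sum_lc_l=0$. After a shift of the index $i$, the second contributes
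\[ \frac1{2m}\sum_ie^{2\lambda e(t_i)}\sum_lc_lw(t_i-lr)=O(r^2). \]

Let $\beta>1$. The summand of $F$ is a Lipschitz function of $t_i$ with constant $O(\omega)$. So replacing the sum by an integral costs $O(\omega/m)$. Extend $e$ to $\mathbb R$ by multiplying it with a smooth cut-off function that equals $1$ on $[\frac14,\frac34]$. Put $\vartheta=\omega r\le1$. The argument of the cosine is
\[ \frac\omega l\big(e(t+lr)-e(t)\big)=\vartheta\int_0^1e'(t+ylr)\,dy. \]
Write $\cos(\vartheta y)=1-\vartheta^2\Xi(y)$. The function $\Xi$ and its derivatives are bounded by $1+y^2$, uniformly in $\vartheta$. The integral thus equals $G_0(lr)-\vartheta^2G_1(lr)$, where $G_0$ and $G_1$ have the form of Lemma \ref{l:double}. For $G_0$ we take $v=e$ and $b=\beta$. For $G_1$ we take $v=(e,e')$ and $b=\beta-1$. The resulting bound is $r^{2\beta}+\vartheta^2r^{2\beta-2}\le2\omega^2r^{2\beta}$. \qed

\subsection{Proof of Theorem \ref{t:upper}}

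In this subsection $\Ex'$ and $\Var'$ are conditional on the even errors and noise variables, and we work on $\mathcal E$.

\begin{lemma}\label{l:mean}
The constants $\tau$ and $\eta$ can be chosen such that
\begin{align*}
\Ex'N_s&\ge-\tfrac12\tau nD^{2\alpha}\mu^2S_s&&\mbox{if }\sigma=0,\\
\Ex'N_s&\le-2\tau nD^{2\alpha}\mu^2S_s&&\mbox{if }s\le\sigma\le2s.
\end{align*}
\end{lemma}

\prf The constants in this proof do not depend on $\eta$. Let $\bar F$ be the average of the $F_J$, and put $\zeta(z)=\Ex e^{z(\epsilon_1+\sigma Z_1)/D}$. By independence,
\[ \Ex'V(k,\omega)=mn_h\,|z|^{2\alpha}|\zeta(z)|^2\,\bar F(k/m,\omega). \]
By (A2) we have $\Ex e^{z\epsilon_1/D}=\gamma\Gamma(\alpha)(D/z)^\alpha+O(D^{\alpha+1})$. By (A3) we have $|\Ex e^{uZ_1}|^2=1+\mathrm{Re}\,u^2+O(|u|^3)$ for complex $|u|\le\frac12$. For $1\le\omega\le\Omega_k$ and $z=\lambda+\mathrm{i}\omega/l$, it follows that
\[ \frac{|z|^{2\alpha}|\zeta(z)|^2}{\gamma^2\Gamma(\alpha)^2D^{2\alpha}}=1+\frac{\sigma^2}{D^2}\Big(\lambda^2-\frac{\omega^2}{l^2}\Big)+O\big(\omega^2(\eta\mu^2+D)\big). \]
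Here we used $\alpha<2$, $\mu\omega\le\eta$ and $D\omega^2=o(1)$.

Let $r=k/m$. Then $r^{2\beta}\le\eta^{2\beta}\mu^2$ and $\omega r^{\min\{\beta,1\}}\le\eta$. Lemma \ref{l:pilot} therefore gives
\[ \bar F(lr,\omega/l)=\bar F(0,0)+O(\eta^2)+o(1). \]
Together with Jensen's inequality it also gives $c\le\bar F(0,0)\le C$. Moreover
\[ c_*:=\sum_lc_ll^{-2}=\int_0^1(1-x)^M\log(1/x)\,dx>0. \]
Combining these facts with Lemma \ref{l:extra} and \eqref{e:basic}, we obtain
\[ \frac{\Ex'\sum_lc_lV(lk,\omega/l)}{mn_h\gamma^2\Gamma(\alpha)^2D^{2\alpha}\omega^2}=-c_*\bar F(0,0)\frac{\sigma^2}{D^2}+\mu^2\big(O(\eta+\eta^{2\beta})+o(1)\big). \]
Multiply by $\omega^{4-4\alpha}$, integrate over $\omega$ and sum over $k$. Since $mn_h\asymp n$, the claim follows by choosing first $\tau$ and then $\eta$ small. \qed

\begin{lemma}\label{l:var}
For $\sigma\le2s$ we have $\Var'N_s\le CnmD^{3\alpha}S_s$.
\end{lemma}

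\prf It suffices to treat each $l$ separately. After the substitution $\omega\to l\omega$, block $J$ contributes the real part of
\[ \sum_{i,k}w(t_i)\int a_k(\omega)\,e^{zR_{J,i}}e^{\bar zR_{J,i+lk}}\,d\omega,\qquad\mbox{where }\sum_k\|a_k\|_2^2\le CS_s. \]
We again suppress factors $Ce^{c_0\Lambda_J}$. Let $p_i$ be the conditional density of $R_{J,i}$. By (A2), (A3) and $\alpha\ge1$, the quantities
\[ \sup_ye^{2\lambda y}p_i(y),\qquad\Ex'e^{\lambda R_{J,i}},\qquad\Ex'e^{2\lambda R_{J,i}} \]
are all $O(D^\alpha)$. So Plancherel's identity gives, for every $a\in L^1\cap L^2$,
\begin{equation} \Ex'\Big|\int a(\omega)e^{zR_{J,i}}\,d\omega\Big|^2\lesssim D^\alpha\|a\|_2^2. \label{e:planch}\end{equation}

We use the Hoeffding decomposition. By \eqref{e:planch}, the term with indices $(i,k)$ has second moment $O(D^{2\alpha}\|a_k\|_2^2)$. Different $(i,k)$ involve different pairs of observations. Hence the degenerate parts have total variance $O(mD^{2\alpha}S_s)$.

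Up to centering and complex conjugation, the linear part belonging to $R_{J,i}$ is a sum of two integrals as in \eqref{e:planch}, with $|a|\lesssim D^\alpha\sum_k|a_k|$. Since $\|a\|_2^2\lesssim D^{2\alpha}KS_s$ and $K\le m$, the linear parts have total variance $O(m^2D^{3\alpha}S_s)$. This bound dominates the previous one because $mD^\alpha\ge\frac12$. Sum over the blocks and apply Lemma \ref{l:pilot}. \qed\medskip

\prf[ of Theorem \ref{t:upper}] If $s\ge Cn^{-\beta}$, then $\eta m\mu^{1/\beta}=\eta ns^{1/\beta}/2\ge1$, and so $K\ge\eta m\mu^{1/\beta}/2$. Recall $q$ and $Q$ from \eqref{e:Q}. Since $1/m\le\mu$ and $\Omega_k\to\infty$, the $k$-th summand of $S_s$ is at least $c\,q(r)$ for all $r\in[(k-1)/m,k/m]$. As $q$ is non-increasing, this gives $S_s\ge c\,mQ(\mu)$.

Consider the probability that level $s$ fires when $\sigma=0$, and the probability that it does not fire when $\sigma\in[s,2s]$. By Lemmas \ref{l:pilot}, \ref{l:mean} and \ref{l:var} and Chebyshev's inequality, both are at most
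\[ Ch+\frac{Cm}{nD^\alpha\mu^4S_s}\le Ch+\frac{Ch_n}{\mu^4Q(\mu)}. \]
We sum this bound over the levels $s_j=2^js$, of which there are $O(\log n)$.

The first terms add up to $O(h_n\log n+(\log n)^{-5/\beta})=o(1)$. If $s_j\le D_n/\log^2n$, then $\mu\ge c\mu_ns_j/\sigma_n^*$. As $\kappa\ge4$, the second term is then $O((\sigma_n^*/s_j)^3)$. For the other levels $\mu\asymp(\log n)^{-2}$, and the second term is $O(h_n\log^Cn)$. \qed

\subsection{Proof of Theorem \ref{t:lower}}

We take $f(-t)=\phi(t):=t_+^{\alpha-1}e^{-t}/\Gamma(\alpha)$ and $Z_i$ distributed as $\sqrt2\cos(2\pi U)$. Then (A2) and (A3) hold. We use the second moment method (see \cite{IS03}), for which we need the kernel
\[ \mathcal K(u,v)=\int_0^\infty\frac{\phi(t-u)\phi(t-v)}{\phi(t)}\,dt,\qquad u,v\ge0. \]
For small $\mu>0$ put
\[ W(x)=\begin{cases}\mu^{-1}\mathbf 1_{\{|x|\le12\mu\}}&\mbox{if }\alpha=1,\\ \max\{|x|,\mu\}^{-\nu},\quad\nu=\max\{3-2\alpha,\tfrac14\},&\mbox{if }\alpha>1.\end{cases} \]

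\begin{lemma}\label{l:kernel}
Let $0<\delta\le1$ and $0<\varepsilon\le1$.
\begin{itemize}
\item[(i)] On $[0,\delta]^2$ the function $\mathcal K$ has Lipschitz constant $O(\delta^{\alpha-1})$, and $\mathcal K=1+O(\delta^\alpha)$.
\item[(ii)] Let $u,u',v,v'\in[\varepsilon\delta/4,\delta]$, and let $|u-u'|$, $|v-v'|$ and $|u-v-x\delta|$ be at most $4\mu\delta$. Then
\[ |\mathcal K(u,v)-\mathcal K(u',v)-\mathcal K(u,v')+\mathcal K(u',v')|\le C\varepsilon^{-1}\delta^\alpha\mu^2W(x). \]
\item[(iii)] If $|t|,|t'|\le1$ and $|t-t'|\le\frac12$, then
\[ \int_{[-1,1]^2}W(a+bt)W(a+bt')\,da\,db\le Cq(|t-t'|). \]
\end{itemize}
\end{lemma}

\prf For $\alpha=1$ we have $\mathcal K(u,v)=e^{\min\{u,v\}}$. This gives (i). It also gives (ii), because the mixed difference vanishes unless the intervals spanned by $u,u'$ and by $v,v'$ meet. In (iii) the integrand is supported on a set of area $O(\mu^2/\max\{\mu,|t-t'|\})$.

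Let $\alpha>1$. Then $\phi$ is absolutely continuous, $\int\phi'=0$, and $|\phi'(t)|\le Ct^{\alpha-2}(1+t)e^{-t}$. Also $|\phi(t-v)/\phi(t)-1|\le C(\delta+\min\{1,\delta/t\})$. Hence
\[ |\partial_u\mathcal K|=\Big|\int_u^\infty\phi'(t-u)\Big(\frac{\phi(t-v)}{\phi(t)}-1\Big)dt\Big|\le C\delta^{\alpha-1}. \]
Since $\mathcal K$ is symmetric and $\mathcal K(0,v)=1$, this proves (i).

For $\varepsilon\delta/4\le u<v\le\delta$ we have
\begin{align*}
|\partial_u\partial_v\mathcal K|&\le C\int_0^\infty(y+v-u)^{\alpha-2}y^{\alpha-2}(y+v)^{1-\alpha}(1+y)^2e^{-y}\,dy\\
&\le C\varepsilon^{-1}\delta^{\alpha-2}\Big(\frac{v-u}{\delta}\Big)^{-\nu}.
\end{align*}
To see the last step, split the integral at $y=\delta$. Use $(y+v)^{1-\alpha}\le C\varepsilon^{-1}\delta^{1-\alpha}$ on the first part and $\alpha<2$ on the second. As $\nu<1$, integration over a rectangle gives (ii).

For (iii), let $|y|\le1$. Up to a constant, the integral $\int_{-2}^2W(a)W(a+y)\,da$ is bounded by
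\[ \max\{\mu,|y|\}^{4\alpha-5},\qquad\log\big(2/\max\{\mu,|y|\}\big)\qquad\mbox{or}\qquad1, \]
according as $\alpha<5/4$, $\alpha=5/4$ or $\alpha>5/4$. Put $y=b(t'-t)$ and integrate over $b$, using $4\alpha-5>-1$. \qed\medskip

\prf[ of Theorem \ref{t:lower}] Let $0\le\psi\le1$ be smooth, equal to $1$ on $[-\frac23,\frac23]$ and equal to $0$ outside $(-1,1)$. Let $c_1>0$ be a small constant, and put $\sigma=c_2\sigma_n^*$ with $c_2\le c_1$. We construct mixtures $P_0$ over $H_0$ and $P_1$ over models with noise level $\sigma$. Their total variation distance will be at most $Cc_2^{\kappa/2}+o(1)$. This proves the theorem, since $\mathcal R_n(\varphi,s)$ is non-increasing in $s$ and $c_2$ is arbitrary.

If $\sigma\le c_1n^{-\beta}$, then $g(x)=\sigma\sum_iZ_i\psi(nx-i)$ satisfies (A1). Without noise, it produces the same data as $g=0$ with noise. So we may assume $\sigma>c_1n^{-\beta}$, which forces $\sigma_n^*=D_n\mu_n$. In the rest of this proof we write
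\[ h=h_n,\qquad m=nh,\qquad\delta=c_1D_n,\qquad\mu=\sigma/\delta,\qquad\rho=\mu^{1/\beta}. \]
Then $m\delta^\alpha\le1$, $m\rho\ge1$ and $\rho\to0$. By \eqref{e:Dn} we also have $m\mu\ge1$.

\medskip\noindent\emph{Step 1: the mixtures.} For $l\ge1$ let $\pi_l$ be the uniform law on the square
\[ |a-1+2^{-l}|\le2^{-l}/16,\qquad|b|\le2^{-l}/16. \]
Put $\pi=\sum_l\chi_l\pi_l$, with weights $\chi_l$ proportional to $2^{-Rl}$ and $R=5+1/\beta$. Let $\theta_j=(a_j,b_j)$ be i.i.d.\ with law $\pi$, and let $U_c$ be i.i.d.\ uniform on $[0,1]$, where $j,c\in\mathbb Z$. Define
\begin{align*}
G(x)&=\delta\sum_j\psi(x/h-j)\big(a_j+b_j(x/h-j)\big),\\
\xi(x)&=\sqrt2\,\sigma\cos\Big(2\pi\sum_cU_c\,\psi\big(x/(h\rho)-c\big)\Big).
\end{align*}
Since $\delta/h^\beta=\sigma/(h\rho)^\beta=c_1$, both $G$ and $G+\xi$ satisfy (A1) if $c_1$ is small.

Under $P_0$ we take $g=G+\xi$ and no noise. Under $P_1$ we take $g=G$, and we define $\sigma Z_i$ by the formula for $\xi(x_i)$ with a fresh independent copy $U_{c,i}$ of each $U_c$. For every $i$, one of the coefficients $\psi(x_i/(h\rho)-c)$ equals $1$. So the phase is uniform modulo $1$, and the $Z_i$ are i.i.d.\ with the required law.

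\medskip\noindent\emph{Step 2: reduction to one block.} Call $\{i:|x_i/(h\rho)-c|<1\}$ cell $c$, and call $\{i:|x_i/h-j|<1\}$ block $j$. Assign cell $c$ to a block $j$ with $|c\rho-j|\le\frac12$. On that cell we have $\psi(x_i/h-j)=1$.

Divide the cells into four classes according to the parities of $c$ and $j$. We pass from $P_0$ to $P_1$ in four steps. Each step replaces the common phases $U_c$ of one class by the independent phases $U_{c,i}$.

In a given step, condition on the phases of all other classes and on the $\theta_j$ of the other parity. The blocks of the relevant parity are disjoint and now independent. The observations outside them are independent of them and are not affected by the step. Inside a block, after subtracting known terms and writing $t_i=x_i/h-j$, we observe
\[ y_i+\epsilon_i,\qquad y_i=\delta\psi(t_i)(a+bt_i)+\xi_i. \]
Here $\xi_i=0$ outside the cells being changed. These cells are disjoint, there are $O(1/\rho)$ of them in the block, and each has $O(m\rho)$ points. On them $|\xi_i|\le2\mu\delta$. Before the step $\xi_i$ is a known function of $U_c$, and after it $\xi_i$ is the same function of $U_{c,i}$.

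Let $p_0$ and $p_1$ be the two densities of the block. We will show that
\begin{equation} \int\frac{(p_0-p_1)^2}{p_0+p_1}\le C\mu^4Q(\mu). \label{e:block}\end{equation}
The left side bounds the squared Hellinger distance, which is subadditive for products. There are $O(1/h)$ blocks. So \eqref{e:block} bounds the total variation distance of $P_0$ and $P_1$ by
\[ C\big(\mu^4Q(\mu)/h\big)^{1/2}\le Cc_2^{\kappa/2}+o(1), \]
as required.

\medskip\noindent\emph{Step 3: a product density as denominator.} Write $p_0-p_1=\sum_l\chi_ld_l$, where $d_l$ is the difference of the two densities when $\theta=(a,b)$ has law $\pi_l$. The part of this sum with $2^{-l}<64\mu$ is bounded in modulus by $p_0+p_1$ and has $L^1$-norm $O(\mu^R)$. Its squared norm in $L^2(1/(p_0+p_1))$ is therefore $O(\mu^R)$. This is $O(\mu^4Q(\mu))$, since $Q(\mu)\ge c\rho$.

Let $2^{-l}\ge64\mu$. The density $p_1$ is at least $\chi_{l+1}$ times a mixture of product densities $p_*$. Each $p_*$ has fixed endpoints $y_i^*$ of the form in Step 2, with $\theta^*$ in the support of $\pi_{l+1}$. Suppose that, for every such $p_*$,
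\begin{equation} \int d_l^2/p_*\le C\,2^{4l}\mu^4Q(\mu). \label{e:level}\end{equation}
By convexity of $x\mapsto1/x$, the norm of $\chi_ld_l$ in $L^2(1/(p_0+p_1))$ is then at most $C\chi_l\chi_{l+1}^{-1/2}2^{2l}(\mu^4Q(\mu))^{1/2}$. This is summable in $l$ because $R>4$. So \eqref{e:level} implies \eqref{e:block}.

\medskip\noindent\emph{Step 4: proof of \eqref{e:level}.} For $\theta$ in the support of $\pi_l$, all gaps $y_i^*-y_i$ lie in $[0,\delta]$. In the changed cells they are at least $\delta(\frac5{16}2^{-l}-4\mu)\ge2^{-l}\delta/4$. The inner product in $L^2(1/p_*)$ of two product densities with endpoints $y_i$ and $y_i'$ is
\[ \prod_i\mathcal K_i,\qquad\mathcal K_i=\mathcal K(y_i^*-y_i,\,y_i^*-y_i'). \]
By Lemma \ref{l:kernel}(i), the product over any subset of the block is $O(1)$.

Fix $\theta$ and $\theta'$. For a cell $c$ and $j,j'\in\{0,1\}$, let $H_c^{jj'}$ be the expectation of $\prod_{i\in c}\mathcal K_i$ over the phases. The phases in the first argument are common if $j=0$ and independent if $j=1$, and $j'$ plays the same role for the second argument. Then
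\begin{equation} \int\frac{d_l^2}{p_*}\le C\,\Ex\Big|\prod_cH_c^{00}-\prod_cH_c^{01}-\prod_cH_c^{10}+\prod_cH_c^{11}\Big|, \label{e:gram}\end{equation}
where the expectation is over independent $\theta,\theta'$ with law $\pi_l$.

Regard $\mathcal K_i$ as a function of two independent phases $U,U'$. Let $\bar{\mathcal K}_i$ be its mean, and write
\[ \mathcal K_i/\bar{\mathcal K}_i=(1+X_i(U))(1+X_i'(U'))+E_i(U,U'), \]
where $1+X_i$ and $1+X_i'$ are the conditional means of the left side given $U$ and given $U'$. Thus $X_i$ and $X_i'$ are centered, and $E_i$ has conditional mean zero given either phase.

By Lemma \ref{l:kernel}(i), the sums over $i\in c$ of the supremum norms of $X_i$, $X_i'$ and $E_i$ are $O(\rho\mu)$. The function $E_i+X_iX_i'$ is an average of mixed differences of $\mathcal K/\bar{\mathcal K}_i$. So Lemma \ref{l:kernel}(ii) gives
\begin{equation} e_c:=\sum_{i\in c}\|E_i\|_\infty\le C2^l\delta^\alpha\mu^2\sum_{i\in c}W\big(a'-a+(b'-b)t_i\big)+C\rho^2\mu^2. \label{e:ec}\end{equation}

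We have $H_c^{11}=\prod_{i\in c}\bar{\mathcal K}_i$. Since the $X_i$ and $X_i'$ are centered,
\[ H_c^{01}/H_c^{11}=\Ex\prod_{i\in c}(1+X_i)=1+O(\rho^2\mu^2), \]
and likewise for $H_c^{10}$. Next expand $H_c^{00}/H_c^{11}$ in the $E_i$.
\begin{itemize}
\item The term of order zero is $H_c^{01}H_c^{10}/(H_c^{11})^2$.
\item In a term $\Ex[E_i\prod_{k\ne i}(1+X_k)\prod_{k\ne i}(1+X_k')]$ of order one, we may subtract $1$ from each of the two products. So these terms add up to $O(e_c\rho^2\mu^2)$.
\item The remaining terms add up to $O(e_c^2)$.
\end{itemize}
Therefore
\[ \Delta_c:=H_c^{00}-H_c^{01}-H_c^{10}+H_c^{11}=O(e_c^2+\rho^4\mu^4)=O(\rho^2\mu^2). \]

Interpolate the four values $H_c^{jj'}$ bilinearly on $[0,1]^2$. The first derivatives of the interpolant are $O(\rho^2\mu^2)$, and its mixed derivative is $\Delta_c$. Take the mixed derivative of the product over the $O(1/\rho)$ cells and integrate it over $[0,1]^2$. This bounds the modulus in \eqref{e:gram} by
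\[ C\sum_c|\Delta_c|+C(\rho\mu^2)^2\le C\sum_ce_c^2+C\rho^2\mu^4. \]
The difference $\theta'-\theta$ has a density of size $O(2^{2l})$ on $[-1,1]^2$. Hence \eqref{e:ec} and Lemma \ref{l:kernel}(iii) yield
\[ \int d_l^2/p_*\le C2^{4l}\delta^{2\alpha}\mu^4\sum_c\sum_{i,k\in c}q(|t_i-t_k|)+C\rho^2\mu^4. \]
For fixed $i$ the sum over $k$ is at most $q(0)+4mQ(\mu)$. Also $q(0)\le mQ(\mu)$, because $q$ is constant on $[0,\mu]$ and $m\min\{\rho,\mu\}\ge1$. Since there are $O(m)$ indices $i$, $m\delta^\alpha\le1$ and $\rho\le CQ(\mu)$, we obtain \eqref{e:level}. \qed

\subsection{Proof of Proposition \ref{p:T} and Corollary \ref{c:screen}}

\prf[ of Proposition \ref{p:T}] The statistic $T$ is unchanged when an affine function is added to the data, so let $g=0$. Put $D=1/(nh)$, $\xi_i=\sigma Z_i$ and $\varsigma=2\sigma\log n=o(D)$. Let $\hat g_0$ be the estimator computed without noise. With probability tending to $1$ all $|\xi_i|\le\varsigma$, and then $|\hat g-\hat g_0|\le\varsigma$.

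Consider the largest even error in each of the two half-windows around $x_i$. The value $\hat g_0(x_i)$ lies between these two numbers. Hence
\[ \mathbb P(\hat g_0(x_i)>-tD)\le Ct\qquad\mbox{and}\qquad\mathbb P(\hat g_0(x_i)<-tD)\le Ce^{-ct},\qquad0<t\le\log^2n. \]
Put $v_i=|\hat g_0(x_i)|+2\varsigma$ and $u_i=\max\{\hat g(x_i),\xi_i\}$. The second bound gives $\max_iv_i=O_P(D\log^2n)$ and $\sum_iv_i^k=O_P(nD^k)$ for each $k$. By the first bound, $u_i=\xi_i$ for all but $O_P(n\varsigma/D)$ indices. As $|u_i|\le\varsigma$, it follows that
\[ \sum_{i\ \mathrm{odd}}(u_i-\xi_i)^2=o_P(n\sigma^2)\qquad\mbox{and}\qquad\sum_{i\ \mathrm{odd}}u_i^2=\tfrac12n\sigma^2+o_P(n\sigma^2). \]

Now condition on the even errors and on all $Z_i$. By (A2), the $i$-th term of the sum in $T$ has mean
\[ \hat g(x_i)^2+2\int_{\hat g(x_i)}^{u_i}y\,dy+O(v_i^3)=u_i^2+O(v_i^3). \]
The corresponding term of $T_0$ has mean $O(v_i^3)$. The indicators in the two terms differ with probability $O(\varsigma)$, so the difference of the terms has variance $O(\varsigma v_i^2)$. The two sums therefore differ by
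\[ \tfrac12n\sigma^2+o_P(n\sigma^2)+O_P\big(nD^3+(nD^2\varsigma)^{1/2}\big). \]
The last error is $o_P(n^{-1}h^{-3/2})$, since $nD^3=n^{-2}h^{-3}\to0$.

Similarly, $\tilde Y_i$ has conditional mean $u_i+O(v_i^2)$ and conditional variance $O(v_i)$. As $\Pi$ has rank two,
\[ \|\Pi\tilde Y\|^2=O_P(\sigma^2+nD^4+D\log^2n)+o_P(n\sigma^2)=o_P\big(n\sigma^2+n^{-1}h^{-3/2}\big). \]
The same bound applies to the projection term of $T_0$. \qed\medskip

\prf[ of Corollary \ref{c:screen}] Affine functions satisfy (A1) because $\beta>1$. Consider any sequence of noise levels $\sigma\le(\log n)^{-7}$. Along a subsequence with $\sigma\ge s$ we have $\Ex[1-\varphi_s]\to0$ by Theorem \ref{t:upper}. Along a subsequence with $\sigma<s=n^{-1}h^{-3/4}(\log n)^{-1/8}$, Proposition \ref{p:T} gives $T=T_0+o_P(n^{-1}h^{-3/2})$, so that $\Ex\varphi^{\rm lin}\to p$. This proves the first assertion. The second holds because, for $\sigma=0$, Theorem \ref{t:upper} gives $\Ex\varphi_s\to0$ uniformly in $g$. \qed
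\end{appendix}

\end{document}
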